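\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage{mathptmx}

\newtheorem{Thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}

\title{Exact Strongly Polynomial Response Time Analysis of Harmonic Fixed-Priority Tasks with Arbitrary Release Jitter and Arbitrary Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many hard real-time systems consist of sporadic tasks with harmonic periods that run on one processor under preemptive fixed priorities. For such systems we compute the exact \emph{worst-case response time} of a task with $\Oh(dn\log n)$ arithmetic operations, where $n$ is the number of tasks and $d$ the number of distinct periods. Release jitters, deadlines and the priority order are arbitrary; the jobs of a task are released and served in order of arrival. Earlier polynomial algorithms for arbitrary priorities assume constrained deadlines, and the best published bound for them with general jitter is $\Oh(n^2\log T_{\max})$ per task, where $T_{\max}$ is the longest period. For constrained deadlines we analyze the \emph{whole} task set with $\Oh(\min\{n^2,dn\log n\})$ operations. Finally, we show that with jitter the schedulability problem becomes weakly NP-complete if a single task may have a non-harmonic period.
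\end{abstract}

\section{Introduction}
Before a hard real-time system is deployed, its designer has to show that no job can miss its deadline. For sporadic tasks under preemptive fixed priorities on one processor, the usual tool is response time analysis \cite{JP,Aud93}. It expresses the completion time of a job as the least fixed point of a demand function. The analysis is exact, but the fixed point iteration does not run in polynomial time.

Two features of practical systems add to the difficulty. The first is release jitter, a bounded delay between the arrival of a job and the moment it becomes ready. Jitter shifts the steps of the demand function by a different amount for each task. The second is a deadline longer than the period, as for a task that reads from a buffer. Then the first job of a busy period need not be the slowest one, and the standard analysis solves one fixed point equation for every job of the busy period \cite{Leh,TBW}. The number of these jobs can be exponential in the input length.

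Designers often choose harmonic periods, which means that of any two periods one divides the other. We show that this assumption alone suffices to handle both features efficiently.

\subsection{Related work}
For general periods, Eisenbrand and Rothvo\ss{} \cite{ER} proved that computing response times is NP-hard, and Ekberg and Yi \cite{EY} proved the same for deciding schedulability. Deppert et al.\ \cite{Dep26} recently showed that with jitter, rate-monotonic schedulability for implicit deadlines is NP-complete under every positive utilization bound.

Bonifaci et al.\ \cite{BMMW} gave a polynomial algorithm for harmonic periods, constrained deadlines, arbitrary priorities and no jitter. Our starting point is the main theorem of Nguyen, Grass and Jansen \cite[Theorem~1]{NGJ}. In the same model they obtain the response time of one task in $\Oh(n)$ steps once the tasks are sorted by period. They extend this to a jitter common to all tasks, and to jitters that can be replaced by a common one. In their experiments fewer than $2\%$ of the random task sets have admissible jitters. Their admissibility test contains a heuristic, which Deppert, Jansen and Klein \cite{DJK} replaced by an exact algorithm.

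The strongest published result we know is due to Deppert and Jansen \cite[Theorem~1]{DJ}. For harmonic periods, constrained deadlines and jitters up to the period, they compute one response time with $\Oh(n^2\log T_{\max})$ operations. They perform a binary search over instances of the mixing set problem with divisible capacities \cite{ZF,CZ}. These algorithms all examine only the first job of the busy period. For arbitrary deadlines and priorities we know of no earlier polynomial algorithm, even for harmonic tasks without jitter.

\subsection{This research}
Our first aim is to remove the restrictions on both jitters and deadlines. Theorem~\ref{thm:main} computes the worst-case response time of a task in any harmonic system with $\Oh(dn\log n)$ operations. As $d\le\min\{n,1+\log_2T_{\max}\}$, this bound is strongly polynomial, and it is smaller than that of \cite{DJ} by a factor of order at least $n/\log n$.

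Our second aim is to keep the speed of \cite{NGJ} when deadlines are constrained. Theorem~\ref{thm:all} analyzes all $n$ tasks, with arbitrary jitters and priorities, in $\Oh(\min\{n^2,dn\log n\})$ operations. Applying \cite{DJ} to each task takes $\Oh(n^3\log T_{\max})$ operations, and applying \cite{NGJ} to each task takes $\Oh(n^2)$ without jitter. For a single task and $k$ distinct jitter values we need $\Oh(kn)$ operations after sorting, so the linear bound of \cite{NGJ} is the case $k=1$.

Finally we ask how far harmonicity can be relaxed. Periods that become harmonic after multiplication by small integers remain tractable (Corollary~\ref{cor:semi}). A single unrestricted period makes the problem with jitter NP-complete (Theorem~\ref{thm:hard}).

We build on several known ideas. The function $M$ below is the leftover service curve of network calculus \cite{LT}, and $V$ is its pseudo-inverse. Treating the interfering tasks in order of period, whatever their priorities, is taken from \cite{BMMW,NGJ}. Projecting intervals modulo a chain of divisors while bounding their number appears in \cite{DJK}. Our algorithm combines an exact elimination of the shortest period with a labelling of intervals that represents all jobs of the busy period at once.

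\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:prel} develops the elimination of periods and states Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:constr} treats constrained deadlines and Section~\ref{sec:non} non-harmonic periods.

\section{System model and background}\label{sec:model}
A set $\Gamma=\{\tau_1,\dots,\tau_n\}$ of $n\ge2$ sporadic tasks is scheduled preemptively on one processor. A smaller index means a higher priority. Task $\tau_i$ has the following integer parameters:
\begin{itemize}
\item a \emph{period} $T_i\ge1$, the least distance between two arrivals;
\item a worst-case \emph{execution time} $C_i\ge1$;
\item a \emph{relative deadline} $D_i\ge1$, measured from the arrival;
\item a \emph{release jitter} $J_i\ge0$, the largest delay from arrival to release.
\end{itemize}
The jobs of one task are released and served in order of arrival. Deadlines are \emph{constrained} if all $D_i\le T_i$ and \emph{implicit} if all $D_i=T_i$. We write $U_i=C_i/T_i$, $U_{1\ldots i}=U_1+\dots+U_i$ and $T_{\max}=\max_iT_i$. Except in Section~\ref{sec:non}, the periods are harmonic.

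If $U_{1\ldots i}>1$, the response times of $\tau_i$ are unbounded. For $U_{1\ldots i-1}<1$ and an integer $q\ge0$, let $w_i(q)$ be the least positive solution of
\begin{equation}\label{eq:w}
t=(q+1)C_i+\sum_{j<i}C_j\ceil{\frac{t+J_j}{T_j}}.
\end{equation}
It is also the least positive $t$ that is at least as large as the right-hand side. We define the \emph{worst-case response time} as
\begin{equation}\label{eq:R}
R_i=\sup_{q\ge0}\ \bigl(w_i(q)-qT_i\bigr).
\end{equation}
As in \cite{NGJ,DJ}, the task's own jitter is accounted for separately. The next lemma is the classical analysis of \cite{Leh,Aud93,TBW}. We recall the argument because we let $q$ range over all non-negative integers.

\begin{lem}\label{lem:rta}
Let $U_{1\ldots i}\le1$. The longest time from arrival to completion of a job of $\tau_i$ is $J_i+R_i$. Hence $\tau_i$ is schedulable if and only if $R_i\le D_i-J_i$. If $w_i(0)\le T_i$, then $R_i=w_i(0)$.
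\end{lem}
\begin{proof}
Fix a job of $\tau_i$. Let $t_0$ be the last instant, not after its release, at which all jobs of $\tau_1,\dots,\tau_i$ released before $t_0$ are complete. If it is the $(q+1)$-th job of $\tau_i$ released from $t_0$ on, it arrived no earlier than $t_0-J_i+qT_i$. From $t_0$ to its completion the processor is busy with these $q+1$ jobs and with jobs of higher priority. Task $\tau_j$ releases at most $\ceil{(t+J_j)/T_j}$ jobs in $[t_0,t_0+t)$, so the job completes by $t_0+w_i(q)$.

Conversely, let each $\tau_j$ have arrivals at $pT_j-J_j$ for $p\ge0$. Release the jobs as early as possible but not before time $0$, and let them use their full execution times. The completion time $t$ of the $(q+1)$-th job of $\tau_i$ is at least the right-hand side of \eqref{eq:w}, so $t\ge w_i(q)$.

Finally, the ceiling terms in \eqref{eq:w} are subadditive in $t$. Thus $w_i(q)\le(q+1)w_i(0)$, which gives the last claim.
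\end{proof}

Late jobs do matter in harmonic systems. Take $(C_1,T_1,J_1)=(N,2N,2)$ and $(C_2,T_2,J_2)=(1,2,0)$ with $N\ge3$. Then $w_2(q)-2q$ equals $N+1-q$ for $q\le N-3$, but it equals $N+3$ for $q=N-2$.

As in \cite{NGJ,DJ}, an \emph{operation} is an addition, subtraction, multiplication, comparison or division with rounding. All our algorithms are deterministic and work with integers of polynomial length.

\section{Preliminary results}\label{sec:prel}
From now on all variables are integers, and $(\alpha,\beta]$ denotes an interval of integers. We describe an interfering task by a triple $(C_j,T_j,a_j)$ with a \emph{phase} $a_j\in\Z$. For a task of $\Gamma$ the phase is $a_j=-J_j$. For a family $S$ of triples let $C(S)$ be its total execution time and $U(S)$ its utilization. If $U(S)<1$, we define on all of $\Z$
\begin{gather*}
f_S(t)=t-\sum_{j\in S}C_j\ceil{\frac{t-a_j}{T_j}},\\
M_S(t)=\max_{s\le t}f_S(s),\qquad V_S(y)=\min\{t: f_S(t)\ge y\}.
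\end{gather*}
The maximum and minimum exist because $f_S(t)-(1-U(S))t$ is bounded. For empty $S$ all three functions are the identity.

\begin{lem}\label{lem:basic}
Let $U(S)<1$.
\begin{enumerate}
\item[(a)] $V_S(y)\le t$ if and only if $y\le M_S(t)$.
\item[(b)] $f_S(V_S(y))=y$, and $V_S$ is strictly increasing.
\item[(c)] Let $H>0$ be a common multiple of the periods and $P=H(1-U(S))$. Then $P$ is a positive integer, $M_S(t+H)=M_S(t)+P$ and $V_S(y+P)=V_S(y)+H$.
\item[(d)] For $S=\{\tau_1,\dots,\tau_{i-1}\}$ we have $w_i(q)=V_S((q+1)C_i)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) restates the definitions. Part (b) follows from $f_S(t+1)\le f_S(t)+1$, and (c) from $f_S(t+H)=f_S(t)+P$. In (d) the phases are non-positive, so $f_S(t)\le0$ for $t\le0$. Thus $V_S((q+1)C_i)$ is positive, and by (b) it is the least positive solution of \eqref{eq:w}.
\end{proof}

We first consider a non-empty group $G$ whose members all have the same period $H$, with $P=H-C(G)>0$. Let $r_1<\dots<r_m$ be the distinct residues in $[0,H)$ of its phases modulo $H$, and put $r_0=r_m-H$. The \emph{table} of $G$ consists of $H$, $P$, the $r_j$ and the numbers
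\[
\gamma_j=r_j-f_G(r_j)\quad(1\le j\le m),\qquad \mu_j=M_G(r_j)\quad(0\le j\le m).
\]

\begin{lem}\label{lem:table}
We have $\mu_0\le\dots\le\mu_m=\mu_0+P$ and, for $1\le j\le m$,
\begin{align}
M_G(t)&=\max\{\mu_{j-1},\,t-\gamma_j\}&&\text{for }t\in(r_{j-1},r_j],\label{eq:M}\\
V_G(y)&=y+\gamma_j\in(r_{j-1},r_j]&&\text{for }y\in(\mu_{j-1},\mu_j].\label{eq:V}
\end{align}
The table can be built with $\Oh(|G|\log(1+|G|))$ operations. Afterwards any value of $M_G$ or $V_G$ costs $\Oh(\log(1+|G|))$ operations.
\end{lem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:basic}(c). All ceiling terms are constant on $(r_{j-1},r_j]$, so $f_G(t)=t-\gamma_j$ there. This gives \eqref{eq:M}, and with Lemma~\ref{lem:basic}(a),(b) it gives \eqref{eq:V}.

To build the table, sort the residues and compute $\gamma_1$ directly. The difference $\gamma_{j+1}-\gamma_j$ is the total execution time of the members with residue $r_j$. Since $f_G(t-H)<f_G(t)$, we have $\mu_m=\max_j(r_j-\gamma_j)$. Then $\mu_0=\mu_m-P$ and $\mu_j=\max\{\mu_{j-1},r_j-\gamma_j\}$. To evaluate $M_G$ or $V_G$, move the argument into $(r_0,r_m]$ or $(\mu_0,\mu_m]$ by Lemma~\ref{lem:basic}(c), and find $j$ by binary search.
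\end{proof}

The next lemma removes the shortest period. Informally, we use a clock that runs only while the tasks with that period are idle. On this clock the other tasks are again periodic and harmonic.

\begin{lem}\label{lem:elim}
Let $S$ be non-empty and harmonic with $U(S)<1$. Let $G$ consist of its members with the shortest period $H$, and let $P=H-C(G)$. Let $S'$ consist of the triples
\[
\bigl(C_j,\ T_jP/H,\ M_G(a_j)\bigr),\qquad j\in S\setminus G.
\]
Then $S'$ is harmonic, $U(S')<1$, and $V_S=V_G\circ V_{S'}$.
\end{lem}
\begin{proof}
The new periods $T_j'=T_jP/H$ are integers with unchanged ratios, and $U(S')=(U(S)-U(G))/(1-U(G))<1$. For $j\in S\setminus G$ and every $p\in\Z$, Lemma~\ref{lem:basic}(a),(c) gives
\[
V_G(x)\le a_j+pT_j\iff x\le M_G(a_j+pT_j)=M_G(a_j)+pT_j'.
\]
Taking the least such $p$ on both sides yields
\[
\ceil{\frac{V_G(x)-a_j}{T_j}}=\ceil{\frac{x-M_G(a_j)}{T_j'}}.
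\]
Together with $f_G(V_G(x))=x$, this shows
\begin{equation}\label{eq:conj}
f_S(V_G(x))=f_{S'}(x)\qquad\text{for all }x.
\end{equation}
Now let $t=V_S(y)$. The function $A=f_G-f_S$ is non-decreasing. Hence every $s<t$ satisfies
\[
f_G(s)=f_S(s)+A(s)<y+A(t)=f_G(t).
\]
So $t=V_G(f_G(t))$ lies in the range of $V_G$. As $V_G$ is increasing, $t=V_G(x)$ for the least $x$ with $f_S(V_G(x))\ge y$. By \eqref{eq:conj} this $x$ is $V_{S'}(y)$.
\end{proof}

We apply the lemma repeatedly. Let $H_1<\dots<H_d$ be the distinct periods of $S$, let $n_\ell$ members have period $H_\ell$, and let $S_\ell$ contain the members with period at most $H_\ell$. Put $S_0=\emptyset$, $H_0=P_0=1$ and
\[
P_\ell=H_\ell\bigl(1-U(S_\ell)\bigr),\qquad \Lambda=\sum_{\ell=1}^d\log_2(1+n_\ell).
\]
Write $M_\ell$ and $V_\ell$ for the functions of the $\ell$-th group that is eliminated. By induction, this group has period $H_\ell P_{\ell-1}/H_{\ell-1}$, its number $P$ equals $P_\ell$, and its phases are $M_{\ell-1}\circ\dots\circ M_1(a_j)$. Its table, which we call \emph{table $\ell$}, depends only on $S_\ell$. Therefore
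\begin{equation}\label{eq:F}
F_\ell:=V_{S_\ell}=V_1\circ\dots\circ V_\ell\qquad(0\le\ell\le d).
\end{equation}
Neither $d$ nor $\Lambda$ grows when we pass to a subfamily, and
\begin{equation}\label{eq:Lambda}
\log_2(1+|S|)\le\Lambda\le\min\{|S|,\ d\log_2(1+|S|)\}.
\end{equation}

\begin{lem}\label{lem:cost}
Given the first $\ell-1$ tables, table $\ell$ can be built with $\Oh(n_\ell\Lambda)$ operations. Given the first $\ell$ tables, a value $F_\ell(y)$ costs $\Oh(\Lambda)$ operations. If $B$ bounds all periods and all $|a_j|$, then the table entries are $\Oh(B)$ and the evaluation uses integers of $\Oh(\log(B+|y|+1))$ bits.
\end{lem}
\begin{proof}
Passing one number through the tables costs $\Oh(\Lambda)$ by Lemma~\ref{lem:table}. This gives the operation counts.

For the sizes, consider a group $G$ with period $H$, utilization $u$ and phases in $[-B',B']$. Then $f_G(t)$ lies at most $C(G)$ below, and never above, the convex combination $(1-u)t+\sum_{j\in G}(C_j/H)a_j$. Hence
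\[
|f_G(t)|,\ |M_G(t)|\le B'+C(G)\ \text{ for }|t|\le B',\qquad |V_G(y)|\le\frac{|y|+B'+C(G)}{1-u}.
\]
Periods only shrink and $C(S)<B$. So all transformed phases lie in $[-2B,2B]$, and all table entries are $\Oh(B)$. The product of the factors $1-u$ over all groups is $1-U(S)\ge1/B$. The intermediate values in \eqref{eq:F} are therefore $\Oh(B(|y|+dB))$, and $d\le B$.
\end{proof}

By Lemma~\ref{lem:basic}(d), we can now compute $w_n(q)$ for any single $q$ without iteration. Our main result maximizes over all $q$ at little extra cost.

\begin{Thm}\label{thm:main}
Let $\Gamma$ be a set of $n$ tasks with harmonic periods, $d$ of them distinct, and let $U_{1\ldots n}\le1$. The jitters, the deadlines and the priority order are arbitrary. Then $R_n$ can be computed exactly with $\Oh(dn\log n)$ operations on integers of $\Oh(\log(T_{\max}+\max_iJ_i))$ bits.
\end{Thm}

The case $U_{1\ldots n}=1$, in which jitter can make the busy period infinite, is included. Applying the theorem to each task decides the schedulability of $\Gamma$ in strongly polynomial time.

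\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Write $C=C_n$ and $T=T_n$, and use the notation of Section~\ref{sec:prel} for $S=\{\tau_1,\dots,\tau_{n-1}\}$. In particular, $d$ now counts the periods of $S$. Let $e$ of them be at most $T$. Then $H_\ell$ divides $T$ for $\ell\le e$, and $T$ divides $H_\ell$ for $\ell>e$. Define
\[
\Phi_\ell(x,g)=F_\ell(x)-T\floor{\frac{x-g}{C}}.
\]
On $(qC,(q+1)C]$ we have $\floor{(x-1)/C}=q$, and $F_d$ takes its largest value $w_n(q)$ at the right end. Hence
\begin{equation}\label{eq:start}
R_n=\sup_{x\ge1}\Phi_d(x,1).
\end{equation}
In this form $x$ is no longer restricted to multiples of $C$, so we can work with intervals. The proof has three steps:
\begin{enumerate}
\item We derive rules for $\Phi_\ell$ (Lemma~\ref{lem:phi}).
\item We lower the index in \eqref{eq:start} from $d$ to $e$, keeping $\Oh(n)$ intervals (Lemma~\ref{lem:step}).
\item At index $e$ we test two points of each interval (Lemma~\ref{lem:end}).
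\end{enumerate}

\begin{lem}\label{lem:phi}
\begin{enumerate}
\item[(a)] $\Phi_\ell(x,g)$ is non-decreasing in $g$.
\item[(b)] If $\ell\ge1$ and $V_\ell(x)=x+\gamma$, then $\Phi_\ell(x,g)=\Phi_{\ell-1}(x+\gamma,g+\gamma)$.
\item[(c)] For $\ell>e$ the number $\delta_\ell=P_\ell-CH_\ell/T$ is a non-negative integer, and
\[
\Phi_\ell(x+\nu P_\ell,g)=\Phi_\ell(x,g-\nu\delta_\ell)\qquad\text{for all }\nu\in\Z.
\]
In particular $\Phi_\ell(x+P_\ell,g)\le\Phi_\ell(x,g)$.
\item[(d)] $\Phi_e(x+C,g)\le\Phi_e(x,g)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is immediate, and (b) follows from \eqref{eq:F}.

In (c), $H_\ell/T$ is an integer and $\delta_\ell=H_\ell(1-U(S_\ell)-U_n)\ge0$. Moreover $F_\ell(x+\nu P_\ell)=F_\ell(x)+\nu H_\ell$ and
\[
T\floor{\frac{x+\nu P_\ell-g}{C}}=T\floor{\frac{x-(g-\nu\delta_\ell)}{C}}+\nu H_\ell .
\]
Subtracting gives the identity, and (a) gives the inequality.

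In (d), $T$ is a common multiple of the periods of $S_e$, and $P=T(1-U(S_e))\ge C$. By Lemma~\ref{lem:basic}(b),(c) we get $F_e(x+C)\le F_e(x+P)=F_e(x)+T$.
\end{proof}

A \emph{profile} is a finite non-empty family of disjoint non-empty intervals $(\alpha,\beta]$, each with an integer \emph{label} $g$. We allow $\beta=\infty$. The \emph{size} of a profile is the number of distinct finite endpoints $\alpha,\beta$; it bounds the number of intervals. Its \emph{$\ell$-value} is the supremum of $\Phi_\ell(x,g)$, where $x$ ranges over its intervals and $g$ is the label of the interval containing $x$. By \eqref{eq:start}, $R_n$ is the $d$-value of the single interval $(0,\infty)$ with label $1$.

\begin{lem}\label{lem:step}
Let $\ell>e$. From table $\ell$ and a profile of size $N$ one can compute a profile of size at most $N+2n_\ell$ whose $(\ell-1)$-value equals the $\ell$-value of the given one. This takes $\Oh((N+n_\ell)\log(N+n_\ell))$ operations.
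\end{lem}
\begin{proof}
Let $\mu_0,\dots,\mu_m$ and $\gamma_1,\dots,\gamma_m$ be taken from table $\ell$, so that $m\le n_\ell$. Write $P=P_\ell=\mu_m-\mu_0$ and $\delta=\delta_\ell$.

\emph{Fold.} For each interval $(\alpha,\beta]$ with label $g$, put
\[
\nu=\floor{\frac{\alpha-\mu_0}{P}},\quad \alpha'=\alpha-\nu P,\quad \beta'=\min\{\beta,\alpha+P\}-\nu P,\quad g'=g-\nu\delta.
\]
Replace it by $(\alpha',\min\{\beta',\mu_m\}]$ with label $g'$. If $\beta'>\mu_m$, also add $(\mu_0,\beta'-P]$ with label $g'-\delta$. By the inequality in Lemma~\ref{lem:phi}(c), only the first $P$ points of $(\alpha,\beta]$ matter. By the identity there, moving these points with the stated change of label preserves $\Phi_\ell$. The new intervals lie in $(\mu_0,\mu_m]$ and may overlap.

\emph{Merge.} Cut $(\mu_0,\mu_m]$ at the endpoints of the new intervals and at all $\mu_j$. Discard the pieces that no interval covers. Give each other piece the largest label of an interval covering it. By Lemma~\ref{lem:phi}(a) the result is a profile with the original $\ell$-value. It is found within the stated time by sorting the cut points and sweeping over them with a priority queue of labels.

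\emph{Shift.} Each piece lies in one $(\mu_{j-1},\mu_j]$. Add $\gamma_j$ to its endpoints and to its label. By \eqref{eq:V} this applies $V_\ell$ to the piece, so the pieces remain disjoint. By Lemma~\ref{lem:phi}(b) the new $(\ell-1)$-value is the old $\ell$-value.

It remains to count endpoints. A cut point other than $\mu_0,\dots,\mu_m$ lies strictly between $\mu_0$ and $\mu_0+P$, and it is congruent modulo $P$ to a finite endpoint of the given profile. There are at most $N$ such points. Each lies strictly between some $\mu_{j-1}$ and $\mu_j$, so the pieces on its two sides are shifted by the same amount, and it yields at most one endpoint. Every other endpoint is one of the $2m$ numbers $\mu_{j-1}+\gamma_j$ and $\mu_j+\gamma_j$.
\end{proof}

\begin{lem}\label{lem:end}
Let $(\alpha,\beta]$ be non-empty and $x_1=\min\{\beta,\alpha+C\}$. Let $x_0$ be the point of $(\alpha,\alpha+C]$ with $x_0\equiv g-1\pmod C$. Then $\Phi_e(\cdot,g)$ attains its maximum over $(\alpha,\beta]$ at $x_1$ or at $\min\{x_0,x_1\}$.
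\end{lem}
\begin{proof}
By Lemma~\ref{lem:phi}(d) the maximum is attained in $(\alpha,x_1]$. There the floor term can change only between $x_0$ and $x_0+1$. Where it is constant, $\Phi_e(\cdot,g)$ increases with $F_e$.
\end{proof}

\subsection{Algorithm}
\begin{algorithmic}[1]
\State build tables $1,\dots,d$ for $\tau_1,\dots,\tau_{n-1}$ \Comment{Lemma \ref{lem:cost}}
\State start with the interval $(0,\infty)$ and the label $1$
\For{$\ell=d$ \textbf{down to} $e+1$}
\State fold, merge and shift the profile with table $\ell$ \Comment{Lemma \ref{lem:step}}
\EndFor
\State evaluate $\Phi_e$ at two points of each interval \Comment{Lemma \ref{lem:end}}
\State \Return the largest value found
\end{algorithmic}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The algorithm returns $R_n$ by \eqref{eq:start} and Lemmas~\ref{lem:step} and~\ref{lem:end}. The size of the profile never exceeds $1+2\sum_\ell n_\ell=2n-1$. So each pass of the loop takes $\Oh(n\log n)$ operations. Lines 1 and 6, including the sorting by period, take $\Oh(n\Lambda)$ operations. This is $\Oh(dn\log n)$ by \eqref{eq:Lambda}.

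Let $B=T_{\max}+\max_iJ_i$. By \eqref{eq:V}, all endpoints lie in $[-B,B]$ after each pass. As $0\le\delta_\ell\le P_\ell$, one pass changes a label by at most $(|\nu|+1)P_\ell+|\gamma_j|=\Oh(B)$. Labels are therefore $\Oh(dB)$, and Lemma~\ref{lem:cost} bounds the remaining numbers.
\end{proof}

\noindent\textbf{Example.} Let $(C_i,T_i,J_i)$ be $(6,16,1)$, $(7,64,20)$ and $(2,4,0)$ for $i=1,2,3$. Then $d=2$, $e=0$, and the tables are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\ell$&period&phase&$P_\ell$&$(\mu_0,\mu_1]$&$\gamma_1$&$\delta_\ell$\\\hline
1&16&$-1$&10&$(-1,9]$&6&2\\\hline
2&40&$M_1(-20)=-14$&33&$(-14,19]$&7&1\\\hline
\end{tabular}
\end{center}
The first job completes at $w_3(0)=V_1(V_2(2))=15$. We write labels as subscripts. For $\ell=2$, folding gives $(-14,0]_0$ and $(0,19]_1$, which are shifted to $(-7,7]_7$ and $(7,26]_8$. For $\ell=1$, folding gives $(3,9]_9$, $(-1,3]_7$, $(7,9]_8$ and $(-1,7]_6$. Merging and shifting leave $(5,9]_{13}$, $(9,13]_{15}$ and $(13,15]_{15}$. The best test point gives $R_3=\Phi_0(6,13)=22$. The tenth job attains this value, since $w_3(9)-9\cdot4=58-36=22$.

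\section{Systems with constrained deadlines}\label{sec:constr}
For constrained deadlines only $w_i:=w_i(0)$ matters. By Lemma~\ref{lem:rta}, $\tau_i$ is schedulable if and only if $U_{1\ldots i}\le1$ and $w_i\le D_i-J_i$, and then $R_i=w_i$.

We would like all tasks to share one sequence of tables. The obstacle is a task of low priority and short period, since inserting it would change all later tables. We avoid this by building the table for a period only when the response times have grown beyond that period. A task with this period that comes later in the priority order must then miss its deadline.

\begin{Thm}\label{thm:all}
Let $\Gamma$ be a set of $n$ harmonic tasks with constrained deadlines, arbitrary jitters and an arbitrary priority order. Let $d$ and $\Lambda$ refer to $\Gamma$.
\begin{enumerate}
\item[(a)] Suppose $\tau_1,\dots,\tau_{n-1}$ have $k$ distinct jitter values, a list of them sorted by period is given, and $U_{1\ldots n-1}<1$. Then $w_n$ can be computed with $\Oh(n\min\{k,\Lambda\})$ operations.
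\item[(b)] With $\Oh(n\Lambda)\subseteq\Oh(\min\{n^2,dn\log n\})$ operations one can decide whether $\Gamma$ is schedulable. If it is, the algorithm returns $R_1,\dots,R_n$. Otherwise it returns the first unschedulable task and the response times of all tasks before it.
\end{enumerate}
\end{Thm}
\begin{proof}
(a) The bound $\Oh(n\Lambda)$ follows from Lemmas~\ref{lem:basic}(d) and~\ref{lem:cost}. For the other bound, classify the tasks by jitter with $\Oh(kn)$ comparisons. Combine tasks of equal period and jitter by adding their execution times. Equal phases stay equal in Lemma~\ref{lem:elim}, so only $k$ phases have to be passed through the tables. This costs $\Oh(k\Lambda)\subseteq\Oh(kn)$. Given its phases, table $\ell$ costs $\Oh(n_\ell\log(1+k))$. The final evaluation costs $\Oh(\Lambda)$.

(b) Let $b_1<\dots<b_p=T_{\max}$ be the distinct positive numbers among all $T_j$ and $T_j-J_j$, and let $b_0=0$. With each $b_s$ we store the tasks that define it. The algorithm has a state $(i,s)$, initially $(1,0)$. It reports $\tau_i$ as unschedulable if $U_{1\ldots i}>1$, which is tested with the integer prefix sums of $C_jT_{\max}/T_j$. Otherwise the following invariant holds.
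\begin{enumerate}
\item The tasks $\tau_1,\dots,\tau_{i-1}$ are schedulable, and $w_i>b_s$.
\item The tables of $S=\{\tau_j:j<i,\ T_j\le b_s\}$ have been built.
\item We know $K=\sum_{j<i,\ T_j>b_s}c_jC_j$, where $c_j=1$ if $b_s<T_j-J_j$ and $c_j=2$ otherwise.
\end{enumerate}
If $s=p$, then $w_i>T_{\max}$ and we report $\tau_i$ as unschedulable. Otherwise we compute $x=V_S(C_i+K)$.

Let $f$ be the function $f_{\{\tau_1,\dots,\tau_{i-1}\}}$. A task counted in $K$ has $T_j\ge b_{s+1}$, and $J_j<T_j$ because it is schedulable. So $\ceil{(t+J_j)/T_j}=c_j$ on $(b_s,b_{s+1}]$. As these terms are non-decreasing,
\begin{equation}\label{eq:cell}
f(t)\ge f_S(t)-K\quad\text{for }t\le b_{s+1},\quad\text{with equality on }(b_s,b_{s+1}].
\end{equation}
If $x\le b_{s+1}$, the inequality gives $w_i\le x$. If $w_i\le b_{s+1}$, the equality and $w_i>b_s$ give $x\le w_i$. Hence either $w_i=x\le b_{s+1}$, or both $x$ and $w_i$ exceed $b_{s+1}$.

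\emph{Case $x>b_{s+1}$.} We move to $(i,s+1)$ and update $K$ using the tasks stored with $b_{s+1}$. The tasks $\tau_j$ with $j<i$ and $T_j=b_{s+1}$, if any, join $S$. Their period exceeds all periods in $S$. So one table is appended and the existing ones remain valid.

\emph{Case $x\le b_{s+1}$.} If $x>D_i-J_i$, we report $\tau_i$ as unschedulable. Otherwise we output $R_i=x$ and, unless $i=n$, move to $(i+1,s)$. Since $T_i\ge x>b_s$, the family $S$ does not change, and we add $c_iC_i$ to $K$. For $q=0$ and $t>0$ the right-hand side of \eqref{eq:w} grows with $i$. Thus $w_{i+1}\ge w_i>b_s$ whenever $w_{i+1}$ is defined, and the invariant is maintained.

There are at most $n+p\le3n$ steps, each with one evaluation of $V_S$. Every task changes $K$ at most three times and enters at most one table. By Lemma~\ref{lem:cost} and \eqref{eq:Lambda}, the total including sorting is $\Oh(n\Lambda)$.
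\end{proof}

\section{Systems with non-harmonic periods}\label{sec:non}
\subsection{Periods with small harmonic multiples}
Lemmas~\ref{lem:table}--\ref{lem:end} hold for arbitrary phases. We may therefore split a task into several tasks with a longer period.

\begin{cor}\label{cor:semi}
Let $U_{1\ldots n}\le1$, and let integers $1\le\kappa_i\le\kappa$ be given such that the numbers $\kappa_iT_i$ are harmonic. For arbitrary jitters, deadlines and priorities, $R_n$ can be computed with $\Oh(\kappa^2n^2\log(\kappa n))$ operations.
\end{cor}
\begin{proof}
For $j<n$, replace $(C_j,T_j,a_j)$ by the triples $(C_j,\kappa_jT_j,a_j+pT_j)$ with $0\le p<\kappa_j$. Hermite's identity $\ceil{z}=\sum_{p=0}^{\kappa_j-1}\ceil{(z-p)/\kappa_j}$ for real $z$ shows that $f_S$ does not change. The new family is harmonic, with at most $\kappa n$ members and $n$ periods.

Put $C=\kappa_nC_n$ and $T=\kappa_nT_n$. For $0\le p<\kappa_n$ let $\alpha=(p+1)C_n-C$. For $q=\kappa_nq'+p$ we have
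\[
w_n(q)-qT_n=V_S\bigl(\alpha+(q'+1)C\bigr)-q'T-pT_n .
\]
As in \eqref{eq:start}, the supremum over $q'\ge0$ equals $\sup_{x>\alpha}\Phi_d(x,\alpha+1)-pT_n$. We compute it for each $p$ with the algorithm of Section~\ref{sec:proof}, started from $(\alpha,\infty)$ with label $\alpha+1$, and take the maximum.
\end{proof}

For the automotive periods $1,2,5,10,20,50,100,200,1000$ of \cite{KZH}, it suffices to double $5$ and $50$, so $\kappa=2$.

\subsection{One unrestricted period}
Without a bound on $\kappa$, one exceptional task already makes the problem hard.

\begin{Thm}\label{thm:hard}
Deciding the schedulability of a task set with release jitter, implicit deadlines and rate-monotonic priorities is weakly NP-complete, even if all tasks but one have periods that are powers of two.
\end{Thm}
\begin{proof}
Lemmas~\ref{lem:rta} and~\ref{lem:basic} do not use harmonicity. A certificate gives for each $i$ a positive $t\le T_i-J_i$ that is at least the right-hand side of \eqref{eq:w} with $q=0$. So the problem is in NP, and trying all $t$ takes pseudo-polynomial time.

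We reduce from \textsc{Subset Sum} \cite{Karp}. Given are positive integers $z_1,\dots,z_m$ and a target $z$ with $1\le z\le A:=\sum_jz_j$. Let $Z$ be the least power of two with $Z\ge8A$, and put
\[
L=Z-1,\qquad Q_j=2Z^{j+1}\quad(0\le j\le m+1),\qquad\theta=zQ_m .
\]
Then $Q_j\equiv2\pmod{2L}$. We define tasks $\tau_0,\dots,\tau_{m+1}$, in order of decreasing priority and increasing period. With $\sigma_j=1-U_0-\dots-U_j$, they are
\begin{align*}
T_0&=2L,& J_0&=0,& C_0&=L,\\
T_j&=Q_j,& J_j&=z_jQ_{j-1},& C_j&=\sigma_{j-1}J_j\qquad(1\le j\le m),\\
T_{m+1}&=Q_{m+1},& J_{m+1}&=Q_{m+1}-\theta,& C_{m+1}&=\sigma_m\theta-(C_1+\dots+C_m).
\end{align*}

\emph{The instance is valid.} We have $\sigma_0Q_0=Z$ and $\sigma_jQ_j=(Z-z_j)\sigma_{j-1}Q_{j-1}$ for $1\le j\le m$. So these numbers and $C_1,\dots,C_m$ are positive integers. From $U_j\le z_j/(2Z)$ we get $U_1+\dots+U_m\le1/16$, and hence $C_1+\dots+C_j\le Q_j/16$ for $j\le m$. Thus $\sigma_m\ge7/16$, and $C_{m+1}$ is a positive integer with $U_{m+1}\le1/16$. All numbers have polynomial length.

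\emph{The tasks $\tau_0,\dots,\tau_m$ are schedulable.} This is clear for $\tau_0$. For $1\le j\le m$ take $t=Q_j/2\le T_j-J_j$. The right-hand side of \eqref{eq:w} for $\tau_j$ and $q=0$ is at most
\[
\frac t2+L+\frac t{16}+2(C_1+\dots+C_j)\le\frac t2+\frac t8+\frac t{16}+\frac t4<t .
\]

\emph{The last task.} For $0\le j\le m$ and $s\ge0$ define
\[
h_j(s)=\frac s2-\sum_{i=1}^jC_i\left(1+\floor{\frac{s-J_i}{Q_i}}\right).
\]
Then $h_j(s+Q_j)=h_j(s)+\sigma_jQ_j$. We claim that $h_j\ge0$, that its zeros are exactly the subset sums of $J_1,\dots,J_j$, and that these sums are less than $Q_j$. This is clear for $j=0$. For $j\ge1$, since $J_j$ is a multiple of $Q_{j-1}$ and $C_j=\sigma_{j-1}J_j$,
\[
h_j(s)=\begin{cases}h_{j-1}(s)&\text{if }0\le s<J_j,\\ h_{j-1}(s)-C_j=h_{j-1}(s-J_j)&\text{if }J_j\le s<Q_j.\end{cases}
\]
Both $J_j$ and $Q_j-J_j$ are at least $Q_{j-1}$, so each of the two ranges contains a copy of all zeros of $h_{j-1}$. For $s\ge Q_j$ we have $h_j(s)\ge\sigma_jQ_j>0$. This proves the claim.

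Let $S=\{\tau_0,\dots,\tau_m\}$. For $1\le j\le m$ the period $Q_j$ divides $\theta$, so $\ceil{(\theta-s+J_j)/Q_j}=\theta/Q_j-\floor{(s-J_j)/Q_j}$. Also $L\ceil{t/(2L)}=\frac12\bigl(t+((-t)\bmod2L)\bigr)$. Substituting both gives
\[
f_S(\theta-s)=C_{m+1}-h_m(s)-\tfrac12\bigl((s-\theta)\bmod2L\bigr).
\]
Task $\tau_{m+1}$ is schedulable if and only if $V_S(C_{m+1})\le\theta$, that is, if and only if $f_S(\theta-s)\ge C_{m+1}$ for some $s\ge0$. By the claim, this holds exactly when some $X\subseteq\{1,\dots,m\}$ satisfies $\sum_{j\in X}J_j\equiv\theta\pmod{2L}$. This congruence is equivalent to $\sum_{j\in X}z_j\equiv z\pmod L$. Both sides lie in $[0,L)$, so it says that $X$ solves the \textsc{Subset Sum} instance.
\end{proof}

\section{Conclusions}
For sporadic tasks under preemptive fixed priorities on one processor, harmonic periods make exact response time analysis strongly polynomial, whatever the jitters and deadlines. With constrained deadlines, a complete schedulability test with arbitrary jitter costs $\Oh(n)$ operations per task on average. Unless P${}={}$NP, polynomial time analysis with jitter does not extend to systems with one unrestricted period. Our bound for a single task is not linear when both the number of periods and the number of jitter values are large, and we do not claim that it is optimal.

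\begin{thebibliography}{99}
\bibitem{Aud93} N. Audsley, A. Burns, M. Richardson, K. Tindell and A. Wellings. Applying new scheduling theory to static priority pre-emptive scheduling. \emph{Software Engineering Journal} 8(5), 1993.
\bibitem{BMMW} V. Bonifaci, A. Marchetti-Spaccamela, N. Megow and A. Wiese. Polynomial-time exact schedulability tests for harmonic real-time tasks. In \emph{Proc.\ RTSS}, 2013.
\bibitem{CZ} M. Conforti and G. Zambelli. The mixing set with divisible capacities: a simple approach. \emph{Operations Research Letters} 37, 2009.
\bibitem{DJ} M. A. Deppert and K. Jansen. The power of duality: response time analysis meets integer programming. arXiv:2210.02361.
\bibitem{DJK} M. A. Deppert, K. Jansen and K.-M. Klein. Fuzzy simultaneous congruences. arXiv:2002.07746.
\bibitem{Dep26} M. A. Deppert et al. Extending the Liu-Layland bound to release jitter. arXiv:2612.35888, 2026.
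\bibitem{ER} F. Eisenbrand and T. Rothvo\ss. Static-priority real-time scheduling: response time computation is NP-hard. In \emph{Proc.\ RTSS}, 2008.
\bibitem{EY} P. Ekberg and W. Yi. Fixed-priority schedulability of sporadic tasks on uniprocessors is NP-hard. In \emph{Proc.\ RTSS}, 2017.
\bibitem{JP} M. Joseph and P. Pandya. Finding response times in a real-time system. \emph{The Computer Journal} 29(5), 1986.
\bibitem{Karp} R. M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, Plenum, 1972.
\bibitem{KZH} S. Kramer, D. Ziegenbein and A. Hamann. Real world automotive benchmarks for free. In \emph{Proc.\ WATERS}, 2015.
\bibitem{LT} J.-Y. Le Boudec and P. Thiran. \emph{Network Calculus}. LNCS 2050, Springer, 2001.
\bibitem{Leh} J. P. Lehoczky. Fixed priority scheduling of periodic task sets with arbitrary deadlines. In \emph{Proc.\ RTSS}, 1990.
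\bibitem{NGJ} T. H. C. Nguyen, W. Grass and K. Jansen. Exact polynomial time algorithm for the response time analysis of harmonic tasks with constrained release jitter. arXiv:1912.01161, 2019.
\bibitem{TBW} K. Tindell, A. Burns and A. Wellings. An extendible approach for analyzing fixed priority hard real-time tasks. \emph{Real-Time Systems} 6(2), 1994.
\bibitem{ZF} M. Zhao and I. R. de Farias Jr. The mixing-MIR set with divisible capacities. \emph{Mathematical Programming} 115, 2008.
\end{thebibliography}
\end{document}
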